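# The Price of Monotonicity in DC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise needed to release aggregated DC optimal power flow (OPF) data privately is governed by the monotonicity pair $(\delta,\varepsilon)$ of the dispatch. We ask how far spare line capacity can reduce $\varepsilon/\delta$. Suppose that a network has $E$ identical lines, each allowed to exceed its unit limit by $\eta$, where $2^{-E/4}\le\eta\le\sqrt E/16$. In the worst case over such networks, the best achievable ratio is $E/(\eta+\eta^2)$, up to a factor subpolynomial in $E+1/\eta$. The upper bound is met by a dispatch that never costs more than OPF with the original limits. The lower bound holds regardless of cost. For identical lines, exact monotonicity requires in the worst case a largest line rating of order $\sqrt E$, but an average rating of order only $\log E$.

## I. Introduction

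Regional generation totals are routinely published, and they respond to individual loads. Zhou, Anderson and Low [1] showed how much noise makes such totals differentially private [2]. Suppose that when one load rises by at most $\delta$, the generators that back off lose at most $\varepsilon$ in total. Then Laplace noise proportional to $\delta+\varepsilon$ suffices. They proved that OPF on a tree is monotone, meaning that $\varepsilon=0$, and described a ring on which $\varepsilon/\delta$ grows with the number of buses. Their later work studies the Jacobian and the worst-case sensitivity of OPF [3], [4]. Throughout, the dispatch is the OPF solution.

In this paper we let the operator choose the dispatch. Each line may exceed its limit by a margin $\eta$, and the generation cost may not exceed that of OPF with the original limits. How close to monotone can such a dispatch be? For $E$ identical lines we determine the worst-case answer up to a subpolynomial factor. The ratio $\varepsilon/\delta$ behaves like $E/\eta$ from exponentially small margins up to $\eta=1$, and like $E/\eta^2$ beyond. It reaches zero at a margin of order $\sqrt E$. The upper bound also holds for arbitrary susceptances and symmetric line limits, with $E$ replaced by a weighted count of the lines.

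The question differs from that of solving a linear program privately [5] or randomizing the dispatch of a radial network [6]. Our dispatch is deterministic and serves the true loads, and its aggregates are released by the mechanism of [1]. The closest general work is on Lipschitz continuous algorithms [7], [8]. It stabilizes graph problems against changes in edge weights by regularizing a relaxation and choosing parameters in a stable way. We borrow that strategy. Here the perturbation is in the constraints, and the rate $\eta^{-2}$ comes from an $\ell_1$ contraction property of the Laplacian. We know of no earlier trade-off between line margin and monotonicity.

## II. Background

### Notation

A vector is *balanced* if its entries sum to zero. We write $\mathbf e_u$ for a standard basis vector. Logarithms are to base 2, and all implied constants are absolute.

### A. System Model

The network is a connected graph with $N$ buses and $E\ge2$ lines. Each bus is either a generator or a load. Line $e$ has susceptance $b_e>0$ and the same limit $c_e>0$ in both directions. We choose units so that $\max_e b_e=\min_e c_e=1$, and set
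$$W:=\sum_e c_e^2/b_e\ \ge E .$$
A system is *uniform* if $b_e=c_e=1$ for all $e$, in which case $W=E$.

Let $C$ be the signed incidence matrix, $B=\operatorname{diag}(b_e)$, and $L=CBC^{\mathsf T}$. A balanced injection $y$ produces the flow $p=Hy$, where $H=BC^{\mathsf T}L^\dagger$. An unsubscripted norm is the energy norm,
$$\|y\|^2:=y^{\mathsf T}L^\dagger y=\sum_e p_e^2/b_e .$$
We will use the inequalities
$$\|p\|_\infty\le\tfrac12\|y\|_1,\qquad \|p\|_2\le\|y\|\le\sqrt W\|p\|_\infty,\qquad \|y\|_1\le2\sqrt W\|y\|. \tag{1}$$
The first holds because $p$ is acyclic, so it splits into paths of total value $\|y\|_1/2$. The second follows from the choice of units. The third follows from $y=Cp$ and Cauchy–Schwarz.

### B. Optimal Power Flow

The generation $x$ and the load $d\ge0$ are vectors in $\mathbb R^N$, supported on the generators and on the loads respectively. Let $X(d)$ be the set of $x$ such that $\underline x\le x\le\overline x$ and $x-d$ is balanced. The generator limits are finite. For a cost vector $f$, the DC OPF problem is
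$$\text{minimize } f^{\mathsf T}x\quad\text{subject to}\quad x\in X(d),\quad |H(x-d)|\le c. \tag{2}$$
Let $\Omega$ be the polytope of loads for which (2) is feasible. For $d\in\Omega$, let $x^*$ be any optimal solution and put $y^*=x^*-d$. Then $\|y^*\|\le\sqrt W$.

### C. Differential Privacy

Following [1], a mechanism is *$(\Delta,\varrho)$-differentially private* if changing one load by at most $\Delta$, within $\Omega$, changes the probability of every event by a factor of at most $\exp(\varrho)$. Given a partition of the buses into regions, the *aggregation query* lists the total generation and the total load of each region.

## III. Preliminaries

### A. Dispatch Rules

**Definition 1.** A *dispatch rule* assigns a generation $x(d)\in X(d)$ to each $d\in\Omega$. It has *margin* $\eta$ if its flows always satisfy $|p_e|\le c_e+\eta$. It is *cost-preserving* if $f^{\mathsf T}x(d)\le f^{\mathsf T}x^*$ for every $d\in\Omega$.

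**Definition 2.** A rule is *$(\delta,\varepsilon)$-monotone* if
$$\sum_i\max\{x_i(d)-x_i(d'),0\}\le\varepsilon$$
whenever $d$ and $d'=d+t\mathbf e_u$ lie in $\Omega$ and $0<t\le\delta$. Its *slope* is the least $\kappa$ for which it is $(\delta,\kappa\delta)$-monotone for all $\delta>0$. A rule of slope zero is *monotone*.

By power balance, the slope is at most $\kappa$ exactly when $\|x(d')-x(d)\|_1\le(1+2\kappa)t$ for all such pairs. This inequality is all that the proof of the next theorem needs, so the theorem applies to every rule.

**Theorem 1** ([1, Theorem 3]). For a rule of slope $\kappa$, adding independent Laplace noise of scale $2(1+\kappa)\Delta/\varrho$ to each entry of the aggregation query gives $(\Delta,\varrho)$-differential privacy.

### B. The Transport Rule

Rank the generators by increasing cost, breaking ties in a fixed way, and let $\tilde f_i$ be the rank of generator $i$. The *transport rule* minimizes $\tilde f^{\mathsf T}x$ subject to
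$$x\in X(d),\qquad x-d=C\phi,\qquad |\phi|\le c .$$
It ignores Kirchhoff's voltage law, so the physical flow $p=HC\phi$ may differ from $\phi$. The next proposition combines the path argument of Granot and Veinott [9] with standard bounds on electrical routing [10], [11].

**Proposition 1.** The transport rule is monotone and cost-preserving, and has margin $\sqrt W/2$. Its flows satisfy
$$|p_e|\le\sum_{e'}|(HC)_{ee'}|\,c_{e'}. \tag{3}$$

*Proof.* Let $(x,\phi)$ be optimal for $d$, and let $(x',\phi')$ be feasible for $d'\ge d$. Decompose $\phi'-\phi$ into cycles and paths that agree with it in sign on every line. The paths run from buses whose injection rises to buses whose injection falls, so they all start at generators.

A path from generator $i$ to generator $k$ can be added to the first solution, or subtracted from the second, without violating any limit. Optimality of $x$ then gives $\tilde f_i>\tilde f_k$, and hence $f_i\ge f_k$. Taking $d'=d$ and $x'=x^*$ shows that cost is preserved. If $x'$ is also optimal, no such path can exist, so $x'\ge x$.

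The bound (3) is immediate. Finally, $HC$ is an orthogonal projection for the weights $1/b_e$. Therefore $\sum_e(2p_e-\phi_e)^2/b_e=\sum_e\phi_e^2/b_e\le W$, and $|p_e|\le(c_e+\sqrt W)/2$. ∎

### C. Regularized Dispatch

Fix $\eta>0$ and let $q=\lceil\log E\rceil+2$. The scaled overloads of an injection $y$ are
$$z_e:=\max\{|p_e|-c_e,0\}/\eta .$$
For $\lambda,A\ge0$ and a balanced vector $w$, let $Y(d,w;\lambda,A)$ be the unique injection $y=x-d$, with $x\in X(d)$, that minimizes
$$\lambda f^{\mathsf T}x+\tfrac12\|y-w\|^2+A\|z\|_q^q. \tag{4}$$

**Lemma 1.** The map $Y$ is continuous in $(d,w)$. Let $y=Y(d,w;\lambda,A)$ and $y'=Y(d',w';\lambda,A)$ have generations $x,x'$ and overloads $z,z'$. Suppose that $A=0$, or that $\|z\|_q,\|z'\|_q\le1$. Put
$$\delta=\|d'-d\|_1+\|w'-w\|_1,\qquad T=4q^2A/\eta^2 .$$
Then:

- (a) $\|x'-x\|_1\le\big(1+2\min\{T,\sqrt{WT}\}\big)\delta$.
- (b) If $A>0$, then $\big|\|z'\|_q^{q/2}-\|z\|_q^{q/2}\big|\le2q\delta/\eta$.
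- (c) $\|y-Y(d,w;\lambda,0)\|_1\le4qA/\eta$.

*Proof.* See Appendix A. ∎

If cost is ignored, one convex program already gives a small slope.

**Proposition 2.** The rule with injection $Y(d,0;0,W/(4q))$ has margin $\eta$ and slope at most $\min\{\sqrt q\,W/\eta,\ qW/\eta^2\}$.

*Proof.* Let $\mu$ be the gradient of $A\|z\|_q^q$ with respect to $p$, and let $p^*=Hy^*$. First-order optimality gives
$$0\ \ge\ \sum_e\frac{p_e(p_e-p_e^*)}{b_e}+\sum_e\mu_e(p_e-p_e^*)\ \ge\ -\frac W4+qA\|z\|_q^q .$$
Hence $\|z\|_q\le1$, which gives the margin. Now apply Lemma 1(a) with $T=qW/\eta^2$. ∎

## IV. The Price of Monotonicity

### A. Margin and Slope

The main result is that almost the same slope can be had with no increase in cost, and that no rule does substantially better in the worst case.

**Theorem 2.** There is an absolute constant $K$ such that, for every system of Section II and every $\eta>0$, some cost-preserving rule has margin $\eta$ and slope at most
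$$\frac{W}{\eta+\eta^2}\cdot K\,2^{K\sqrt{\log(1+\eta)}}\,\log^3(W+1/\eta). \tag{5}$$

*Proof.* See Appendix B. ∎

The bound does not depend on the costs or on the generator limits. The difficulty is that the weight $\lambda$ in (4) must follow the load. A weight that is too small does not preserve cost, and one that is too large overloads lines. Yet changing $\lambda$ can move the dispatch by order $W$. We therefore lower $\lambda$ in stages and shift the center $w$ to compensate, so that later stages move the dispatch less.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $E$ be sufficiently large and let $2^{-E/4}\le\eta\le\sqrt E/16$. Then there is a planar uniform system, with two generators and at most $E$ lines, on which every rule with margin $\eta$ has slope at least
$$\kappa_0:=\frac{c_0E}{\eta+\eta^2}.$$
More precisely, as one load crosses a fixed interval of length $\ell\ge\eta$, the output of generator 1 falls by at least $\kappa_0\ell$.

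*Proof.* See Section V-B. ∎

Proposition 1 and Theorem 3 locate the margin at which exact monotonicity becomes possible.

**Corollary 1.** For large $E$, the least margin that permits a monotone rule on every uniform system with at most $E$ lines lies between $\sqrt E/16$ and $\sqrt E/2$. This holds whether or not the rule must preserve cost.

### B. Aggregation Query

Theorems 1 and 2 give a sufficient noise level for any partition into regions. In the worst case, changing the mechanism as well as the rule gains little.

**Corollary 2.** Take the system of Theorem 3, any rule with margin $\eta$, and any partition that separates the two generators. Let $\varrho\le1$ and $\Delta/\varrho\le\eta$. Then every $(\Delta,\varrho)$-differentially private estimate of the generation in the region of generator 1 has expected absolute error at least $\kappa_0\Delta/(15\varrho)$ at some load.

*Proof.* Let $m=\lfloor1/\varrho\rfloor$. Cut the interval of Theorem 3 into at most $2\ell/(m\Delta)$ pieces of length at most $m\Delta$. Across one piece, the true value changes by at least $\kappa_0m\Delta/2\ge\kappa_0\Delta/(4\varrho)$. The output distributions at its two ends agree within a factor $\exp(1)$. By the triangle inequality, the change is at most $1+\exp(1)$ times the larger of the two expected errors. ∎

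### C. Line-by-Line Ratings

The margin in Corollary 1 is needed on only a small fraction of the lines. Define the *rating* that a rule requires of line $e$ as $R_e:=\sup_{d\in\Omega}|p_e|$.

**Theorem 4.** On every uniform system, the transport rule has average rating $\frac1E\sum_eR_e=O(\log N)$. There are arbitrarily large uniform systems of bounded degree on which every monotone rule has average rating at least a constant times $\log N$.

*Proof.* For a uniform system, $HC=C^{\mathsf T}L^\dagger C$. Gurel-Gurevich, Nachmias and Sachdeva [12], improving on [13], proved that the entrywise absolute value of this matrix has spectral norm $O(\log N)$ on every graph. Summing (3) over $e$ gives the upper bound. The lower bound is proved in Appendix C. ∎

## V. Examples

### A. Radial and Ring Networks

On a tree $HC=I$, so the transport rule needs no margin. This recovers the monotonicity of radial networks proved in [1].

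On a consistently oriented uniform ring, $HC=I-\frac1N\mathbf 1\mathbf 1^{\mathsf T}$, and (3) gives $R_e\le2-2/N$. Rings are the unfavorable example of [1]. With identical lines, however, a margin of 1 permits a monotone cost-preserving rule for every $N$.

### B. Bad Topologies

We now prove Theorem 3. A *$(k,\ell)$-bundle* between two buses consists of $k$ internally disjoint paths of $\ell$ lines each. When its inner buses have no load, it acts as one line of susceptance $k/\ell$ and limit $k$.

In both constructions, generators 1 and 2 have range $[0,3k]$, and a fixed load $k$ is attached to generator 1 by a $(k,2)$-bundle. Loads that are not mentioned are zero. Both graphs are planar.

*1) Margins $\eta\ge1/320$.* Let $\ell=\lceil8(1+\eta)\rceil$ and $k=\lfloor E/(3\ell)\rfloor$. For large $E$ we have $k\ge\ell$, since $\eta\le\sqrt E/16$. Join the generators by a $(k,\ell)$-bundle. Join a bus $u$ with load $t\in[0,\ell]$ to generator 2 by an $(\ell,\ell)$-bundle, and to generator 1 by a single line. This uses $k\ell+\ell^2+2k+1\le E$ lines.

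If the single line carries $\phi$ toward $u$, the power flow equations give
$$x_1=k+\phi-\frac k\ell\,(t-2\phi).$$
The choice $\phi=0$ satisfies every limit, so all these loads lie in $\Omega$. Any rule with margin $\eta$ has $|\phi|\le\ell/8$. As $t$ goes from $0$ to $\ell$, the output $x_1$ therefore falls by at least
$$k-\frac\ell4\Big(1+\frac{2k}\ell\Big)\ge\frac k4 .$$
Since $k/(4\ell)\ge E/(24\ell^2)$, the claim follows in this range.

*2) Margins $\eta<1/320$.* Let $F_j$ be the Fibonacci numbers, with $F_1=F_2=1$. Take the largest $n$ with $F_{2n}\le1/(40\eta)$. Then $3\le n\le E/4$ and $F_{2n}\ge1/(120\eta)$. Let $k=\lfloor E/9\rfloor$ and build the following network.

- A path $u_0,\dots,u_n$ ends at generator 2, and $u_0$ has load $t$.
- Generator 1 is joined to each of $u_0,\dots,u_{n-1}$ by a line, and to generator 2 by a $(k,2)$-bundle.
- A bus $o$ with load 2 is joined to $u_0$ by a line, and to generator 1 by a path of two lines.

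This uses $2n+4k+3\le E$ lines. Put the angle at generator 1 equal to zero. Write $\theta_j$ for the angle at $u_j$, and let $\theta_0=\xi-1$.

The flow from generator 1 to $u_0$ is $1-\xi$, and the flow from $u_0$ to $o$ is $1+\xi/3$. Power balance along the path gives $\theta_1-\theta_0=t+4\xi/3$ and $\theta_{j+1}=3\theta_j-\theta_{j-1}$ for $0<j<n$. Hence
$$\theta_n=a+\xi\big(F_{2n-1}+\tfrac43F_{2n}\big),\qquad a:=tF_{2n}-F_{2n-1}. \tag{6}$$
Let $t$ range over the interval on which $a\in[\frac12,1]$. Its length is $\ell=1/(2F_{2n})\in[20\eta,60\eta]$.

These loads are feasible with $\xi=0$. Indeed, $M=\max_{0<j<n}|\theta_j|$ satisfies $3M\le M+\max\{M,1\}$, so $M\le\frac12$. The angle differences on the first and last lines of the path are $(\theta_2+2)/3$ and $(2a-\theta_{n-2})/3$, and both lie in $[0,1]$. Thus every line limit holds. Also
$$x_2=k\theta_n/2+(\theta_n-\theta_{n-1}),\qquad x_1=k+2+t-x_2,$$
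and both lie in $[0,3k]$.

Any rule with margin $\eta$ has $-\eta\le\xi\le3\eta$. By (6), $\theta_n$ rises across the interval by at least $\frac12-\frac{28}3\eta F_{2n}>\frac14$. So $x_2$ rises by at least $k/8-3$, and $x_1$ falls by at least $k/8-4$. As $\ell\le60\eta$, this completes the proof. ∎

**Remark 1.** In [1] loads are strictly positive. Theorem 3 holds in that setting too. Mix the loads above with a small positive feasible load vector, and take the mixing weight small enough.

## VI. Conclusion

Spare line capacity can be exchanged for monotonicity, and hence for less noise in released aggregates, without exceeding the cost of OPF with the original limits. For identical lines we have determined the worst-case rate of exchange, up to the subpolynomial factor in (5). We do not know whether that factor can be removed. The rule of Theorem 2 averages the solutions of many convex programs, and a practical rule with the same guarantee remains to be found.

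## Appendix

### A. Proof of Lemma 1

We start with a discrete form of the $L^1$ contraction of Brezis and Strauss [14].

**Lemma 2.** If $L\vartheta=\xi-h$ and $\vartheta_i\xi_i\le0$ for all $i$, then $\|\xi\|_1\le\|h\|_1$.

*Proof.* Choose signs $\sigma_i\in\{\pm1\}$ with $\sigma_i\vartheta_i=|\vartheta_i|$ and $\sigma_i\xi_i=-|\xi_i|$. Then
$$0\le\sum_{e=ij}b_e(\sigma_i-\sigma_j)(\vartheta_i-\vartheta_j)=\sigma^{\mathsf T}L\vartheta\le-\|\xi\|_1+\|h\|_1 .\qquad∎$$

Let $\mu$ be the gradient of $A\|z\|_q^q$ with respect to $p$. Since $H^{\mathsf T}=L^\dagger CB$, a point $x\in X(d)$ minimizes (4) if and only if some vector $\vartheta$ satisfies
$$L\vartheta=y-w+CB\mu,\qquad
\begin{cases}\lambda f_i+\vartheta_i\le0&\text{if }x_i>\underline x_i,\\ \lambda f_i+\vartheta_i\ge0&\text{if }x_i<\overline x_i,\end{cases} \tag{7}$$
where $i$ ranges over the generators.

Use a hat for the difference between the two solutions in the lemma, so that $\hat x=x'-x$. Let $D$ be the Hessian of $A\|z\|_q^q$ with respect to $p$, averaged over the segment from $p$ to $p'$. It is diagonal and nonnegative, and $\hat\mu=D\hat p$. If $A>0$, convexity gives $\|z\|_q\le1$ along the segment. Hölder's inequality then gives $\sum_ez_e^{q-2}\le E^{2/q}\le4$. Thus $\operatorname{tr}D\le T$ in all cases.

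Put $h=\hat d+\hat w$. By (7),
$$L\hat\vartheta=\hat x-h+CBD\hat p,\qquad\hat\vartheta_i\hat x_i\le0\ \text{ for all }i. \tag{8}$$
On the support $S$ of $\hat x$, put $\gamma_i=-\hat\vartheta_i/\hat x_i\ge0$. For vectors $\xi$ supported on $S$ with $\xi-h$ balanced, define
$$Q(\xi)=\sum_{i\in S}\gamma_i\xi_i^2+\|\xi-h\|^2 .$$
By (8), $\hat x$ minimizes $Q(\xi)+\|D^{1/2}H(\xi-\hat d)\|_2^2$ over these vectors.

Let $\xi^0$ minimize $Q$ alone. Its optimality condition is $L\vartheta^0=\xi^0-h$, with $\vartheta^0_i=-\gamma_i\xi^0_i$ on $S$. Lemma 2 gives $\|\xi^0\|_1\le\delta$, so $\|H(\xi^0-\hat d)\|_\infty\le\delta$ by (1). Also $Q(\hat x)\ge Q(\xi^0)+\|\hat x-\xi^0\|^2$. Comparing $\hat x$ with $\xi^0$ in the objective that $\hat x$ minimizes, we obtain
$$\|\hat x-\xi^0\|^2+\hat p^{\mathsf T}D\hat p\le T\delta^2. \tag{9}$$

*Part (a).* By Cauchy–Schwarz and (9), $\|D\hat p\|_1\le T\delta$. Lemma 2 applied to (8) gives $\|\hat x\|_1\le\delta+2T\delta$. Alternatively, (1) and (9) give
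$$\|\hat x\|_1\le\|\xi^0\|_1+2\sqrt W\|\hat x-\xi^0\|\le\delta+2\sqrt{WT}\,\delta .$$
Without the hypothesis on $z$, the trace of $D$ is still bounded, because the injections range over a bounded set. The same argument therefore proves continuity.

*Part (b).* Integrate the derivative of $z_e^{q/2}$ along the segment. Cauchy–Schwarz and $q^2/4\le q(q-1)$ give
$$A\big((z_e')^{q/2}-z_e^{q/2}\big)^2\le D_{ee}\,\hat p_e^2 .$$
Sum over $e$, and use (9) and the triangle inequality in $\ell_2$. The resulting bound is $\sqrt{T/A}\,\delta=2q\delta/\eta$.

*Part (c).* By (7), $y=Y(d,w-CB\mu;\lambda,0)$. By part (a) with $A=0$, the distance is at most
$$2\|\mu\|_1=\frac{2qA}\eta\sum_ez_e^{q-1}\le\frac{2qA}{\eta}E^{1/q}\le\frac{4qA}\eta .\qquad∎$$

### B. Proof of Theorem 2

By Proposition 1, we may assume $\eta<\sqrt W/2$. A quantity is called *polynomial* if it is at most $(W+1/\eta)^{O(1)}$.

We will use the following consequence of (7) and (1). If $x_i>\underline x_i$ and $x_k<\overline x_k$ at a minimizer of (4), then
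$$\lambda(f_i-f_k)\le\vartheta_k-\vartheta_i\le W\|y-w+CB\mu\|_1. \tag{10}$$

*Step 1: Scales.* Let $s_j=32^j$ and $A=s_n^2W$. The number of stages $n$ and the radii $r_j$ are as follows.

- If $\eta\le2$, let $n=1$ and $r_0=r_1=2W$.
- If $\eta>2$, let $m=\lceil\sqrt{\log\eta}\,\rceil$ and $n=m+1$. Let $r_j=8qA\,\eta^{-j/m}$ for $0\le j\le m$, and $r_n=r_m$.

In both cases $r_0\ge2W$, $r_{n-1}=r_n$, and $1\le r_{j-1}/r_j\le2^n$.

For balanced $v$, define a norm (a $K$-functional in the sense of [15]) by
$$|v|_j=\min_{h\text{ balanced}}\Big(\frac{\|v-h\|}{\sqrt W}+\frac{\|h\|_1}{r_j}\Big).$$
By (1),
$$\|v\|_1/r_0\ \le\ |v|_j\ \le\ \min\{\|v\|/\sqrt W,\ \|v\|_1/r_j\}. \tag{11}$$

Let $h_j(v)$ be the balanced $h$ that minimizes $\frac12\|v-h\|^2+\beta\|h\|_1$, where $\beta=4s_jW/r_j$. It satisfies $L(-\beta\sigma)=h-v$ for a subgradient $\sigma$ of $\|h\|_1$. Lemma 2, applied to differences, shows that $h_j$ is 1-Lipschitz in $\ell_1$. If $|v|_j\le4s_j$, the minimum value is at most $16s_j^2W$, and so
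$$\|v-h_j(v)\|\le6s_j\sqrt W,\qquad\|h_j(v)\|_1\le4s_jr_j. \tag{12}$$

*Step 2: A tree of candidates.* When $w=0$, the right side of (10) is bounded independently of $\lambda$ and $d$. Hence we can fix $\lambda_\infty$ so large that $Y(d,0;\lambda_\infty,A)$ uses a cheapest generation in $X(d)$, for every $d\in\Omega$.

We build a tree of depth $n$. Each node carries a number $\lambda$ and continuous functions $w,y,g$ of the load. The root has $\lambda=\lambda_\infty$ and $w=y=g=0$.

A node at depth $j-1$ has one child for each $\tau$ in a finite set $\mathcal T\subset[0,1]$. This set is chosen in Step 4. It contains 0 and 1 and does not depend on the load. The child carries
$$\lambda_\tau=\tau\lambda,\qquad w_\tau=w+(1-\tau)g,\qquad y_\tau=Y(d,w_\tau;\lambda_\tau,A_j),$$
$$v_\tau=y_\tau-w_\tau,\qquad g_\tau=v_\tau-h_j(v_\tau),$$
where $A_j=0$ for $j<n$ and $A_n=A$.

The child's *score* $\sigma_\tau$ is $|v_\tau|_j/s_j$ if $j<n$. If $j=n$, it is the larger of that number and $5\|z_\tau\|_q^{q/2}$, where $z_\tau$ is the overload vector of $y_\tau$. For $\tau<1$, let $a_\tau$ be $\min\{\sigma_\tau-1,\,4-\sigma_\tau\}$ clipped to $[0,1]$. For $\tau=1$, let it be $4-\sigma_1$ clipped to $[0,1]$.

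A node is *active* at $d$ if $a_\tau>0$ at every step of its path from the root. This is an open condition on $d$. By (12), every depth-$j$ child of an active node satisfies
$$\|y^*-w_\tau\|\le\sqrt W\Big(1+6\sum_{i=1}^{j-1}s_i\Big)\le\frac{s_j\sqrt W}4. \tag{13}$$

*Step 3: Active leaves respect the margin and preserve cost.* An active leaf has score below 4. So $\|z\|_q<1$, and the margin holds. If $\tau=1$ along its whole path, the choice of $\lambda_\infty$ shows that it preserves cost.

Otherwise, let $i$ be the last depth at which $\tau<1$. The leaf shares $\lambda$ and $w$ with its ancestor at depth $i$, and that ancestor has score above 1. Compare the leaf with $y^*$ in (4). By (13), it suffices to show that
$$\tfrac12\|v\|^2+A\|z\|_q^q>s_i^2W/32, \tag{14}$$
since this forces $\lambda f^{\mathsf T}x<\lambda f^{\mathsf T}x^*$.

If $i=n$, the score gives $\|v\|>s_n\sqrt W$ or $A\|z\|_q^q>s_n^2W/25$. If $i<n$, Lemma 1(c) shows that the leaf's $v$ is within $4qA/\eta\le r_i/2$ of the ancestor's, in $\ell_1$. Then (11) gives $\|v\|\ge(s_i-\frac12)\sqrt W$. In each case (14) holds.

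*Step 4: Every active internal node has a child with $a_\tau=1$.* For $\tau=0$, comparison with $y^*$ and (13) give
$$\tfrac12\|v_0\|^2+A_j\|z_0\|_q^q\le s_j^2W/32 .$$
Hence $\sigma_0<1$.

Whenever $\sigma_\tau<2$, both $\|v_\tau\|_1$ and $\|\mu\|_1$ are polynomial, by (11) and the proof of Lemma 1(c). So the right side of (10) is at most a polynomial quantity $P\ge1$, which can be fixed independently of the node and the load.

For a small $\xi>0$, let $\mathcal T$ consist of 1 and all points of $[0,1]$ of the form
$$l\xi\qquad\text{or}\qquad\frac{l\xi}{\lambda(f_i-f_k)} .$$
Here $l$ is an integer with $0\le l\le1+P/\xi$, and $i,k$ are generators with $\lambda(f_i-f_k)>0$.

Let $\tau<\tau'$ be consecutive points of $\mathcal T$ with $\sigma_\tau<2$. Then $\tau'-\tau\le\xi$. Write the change from $y_\tau$ to $y_{\tau'}$ as transfers from generators $i$ whose output falls to generators $k$ whose output rises. These transfers have total size $\frac12\|y_{\tau'}-y_\tau\|_1$. For each of them, (10) gives $\tau\lambda(f_i-f_k)\le P$. The choice of $\mathcal T$ then gives $(\tau'-\tau)\lambda(f_i-f_k)\le\xi$.

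Adding the first-order optimality inequalities of the two children, we get
$$\|y_{\tau'}-y_\tau\|^2\le\tfrac\xi2\|y_{\tau'}-y_\tau\|_1+\xi\|g\|\,\|y_{\tau'}-y_\tau\| .$$
Hence, by (1),
$$\|v_{\tau'}-v_\tau\|\le\xi(\sqrt W+2\|g\|),\qquad\|z_{\tau'}-z_\tau\|_q\le\xi(\sqrt W+\|g\|)/\eta .$$
By (12), $\|g\|$ is polynomial. Take $1/\xi$ polynomial and so large that these two bounds are at most $\sqrt W$ and $1/(100q)$. At depth $n$ we have $\|z_\tau\|_q<1$, so $\|z\|_q^{q/2}$ changes by at most $1/100$. At every depth, therefore, $\sigma_{\tau'}\le\sigma_\tau+1$.

It follows that the first score to reach 2 is at most 3, and that child has $a_\tau=1$. If no score reaches 2, then $a_1=1$. The size of $\mathcal T$ is polynomial, since $N\le W+1$.

*Step 5: The rule.* Fix a positive integer $\nu=O(\log(W+1/\eta))$ with $2^\nu\ge|\mathcal T|$ at every node. At an active internal node, use the weights
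$$\omega_\tau=a_\tau^\nu\Big/\sum_{\tau'}a_{\tau'}^\nu .$$
This is a power version of the exponential mechanism [16], [17]. By Step 4 the denominator is at least 1. By Hölder's inequality, the derivative of $a\mapsto\omega$, as a map from $\ell_\infty$ to $\ell_1$, has norm at most
$$2\nu\,\frac{\sum a_\tau^{\nu-1}}{\sum a_\tau^\nu}\le2\nu\Big(\frac{|\mathcal T|}{\sum a_\tau^\nu}\Big)^{1/\nu}\le4\nu. \tag{15}$$

Put $\bar y=y$ at a leaf, and $\bar y=\sum_\tau\omega_\tau\bar y_\tau$ at an active internal node. The rule is $x(d)=d+\bar y_{\rm root}(d)$. It is a convex combination of the generations of active leaves. By Step 3, it has margin $\eta$ and preserves cost.

*Step 6: The slope.* We first show that every active child at depth $j$ is close to its parent:
$$\|y_\tau-y\|_1\le4s_jr_{j-1}. \tag{16}$$
For $j=1$ this follows from (11). For $j>1$, multiply the parent's $\vartheta$ in (7) by $\tau$. This shows that
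$$y=Y\big(d,\ w+(1-\tau)v;\ \tau\lambda,\ 0\big).$$
This center differs from $w_\tau$ by $(1-\tau)h_{j-1}(v)$. By Lemma 1(a), Lemma 1(c) and (12), the distance is at most $4s_{j-1}r_{j-1}+4qA_j/\eta$, which gives (16). Summing (16) down the tree, every active child at depth $j$ satisfies
$$\|\bar y_\tau-y\|_1\le5s_nr_{j-1}. \tag{17}$$

Now let one load $t$ vary within $\Omega$. Write $\operatorname{lip}G(t)=\limsup_{t'\to t}\|G(t')-G(t)\|_1/|t'-t|$.

At depth $j$ we have $1+\operatorname{lip}w\le5^{j-1}$. This holds for $j=1$, where $w=0$. If it holds at a depth $j<n$, Lemma 1(a) gives $\operatorname{lip}v\le2\cdot5^{j-1}$. Then $\operatorname{lip}g\le4\cdot5^{j-1}$, and the bound holds at depth $j+1$. In particular, by (11),
$$\operatorname{lip}a_\tau\le5^n/r_j\qquad(j<n).$$

For the leaves, let $T=4q^2A/\eta^2$ and $\Lambda=1+\min\{T,\sqrt{WT}\}$. If a leaf has score above 4, then $a_\tau$ vanishes nearby. Otherwise $\|z\|_q\le1$ nearby, and parts (a) and (b) of Lemma 1 give
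$$\operatorname{lip}y_\tau\le5^n\Lambda,\qquad\operatorname{lip}a_\tau\le5^n(\Lambda/r_n+2q/\eta).$$

Consider a node of depth $j-1$ that is active at $t$. For $t'$ near $t$,
$$\bar y(t')-\bar y(t)=\sum_\tau\omega_\tau(t)\big[\bar y_\tau(t')-\bar y_\tau(t)\big]+\sum_\tau\big[\omega_\tau(t')-\omega_\tau(t)\big]\big[\bar y_\tau(t')-y(t')\big].$$
Children active at $t$ remain active at $t'$. So only children active at $t'$ contribute, and (17) applies to them. With (15), this gives
$$\operatorname{lip}\bar y\le\max_{\tau\text{ active}}\operatorname{lip}\bar y_\tau+20\,\nu s_nr_{j-1}\max_\tau\operatorname{lip}a_\tau .$$
Sum over the $n$ levels, using $r_{j-1}/r_j\le2^n$ and $r_{n-1}=r_n$. The result is
$$\operatorname{lip}x\le2^{O(n)}\,\nu\,(\Lambda+qr_n/\eta).$$
This holds at every point of the segment, so it bounds the Lipschitz constant of $x$ and hence the slope.

If $\eta\le2$, then $\Lambda+qr_n/\eta=O(qW/\eta)$. If $\eta>2$, then $qr_n/\eta=2T$ and $1\le T\le2^{O(n)}q^2W/\eta^2$. Since $n\le2+\sqrt{\log(1+\eta)}$, both cases give (5). ∎

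### C. Proof of the Lower Bound in Theorem 4

Let $n\ge4$ be even, and take the $n\times n$ square torus of load buses. Attach to each of them a generator of range $[0,4]$ by a $(4,2)$-bundle. Then $N=6n^2$, and one fifth of the lines belong to the torus. Fix any monotone rule. By the symmetry of the system, it suffices to bound $R_e$ for the line $e$ from $(1,0)$ to $(0,0)$.

We have $p_e=\psi^{\mathsf T}y$, where $L\psi=\mathbf e_{(1,0)}-\mathbf e_{(0,0)}$. The potential $\psi$ is constant on each bundle, and we may take it to be odd under $(i,j)\mapsto(1-i,j)$. By the maximum principle, it is nonnegative on $S=\{(i,j):1\le i\le n/2\}$ and nonpositive on the rest of the torus.

The angles $\theta(i,j)=\min\{j,n-j\}$ respect all line limits. They produce an injection $y^\circ$ equal to $-2$ on row $j=0$, to $2$ on row $j=n/2$, and to zero elsewhere. Define two loads on the torus by
$$d=0,\quad d'=4-y^\circ\quad\text{on }S,\qquad\qquad d=d'=2\quad\text{off }S .$$
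Both are feasible, with local generation $d$ and $d'+y^\circ$ respectively, and $d\le d'$.

Mix each of them, with weight $\epsilon$, with one fixed interior point of $\Omega$. Any small positive load is such a point. The segment between the mixed loads lies in the interior of $\Omega$, so they are joined within $\Omega$ by finitely many single-load increases. Each generator's output therefore rises by an amount in $[0,4]$, and the change in $p_e$ is at most
$$4\sum_S\psi-(1-\epsilon)\sum_S\psi\,(4-y^\circ).$$
This change is also at least $-2R_e$. Letting $\epsilon\to0$ gives
$$R_e\ge-\frac12\sum_S\psi\,y^\circ=\sum_{i=1}^{n/2}\big(\psi(i,0)-\psi(i,n/2)\big). \tag{18}$$

Write $\psi(i,j)=\frac1n\sum_{k=0}^{n-1}\psi_k(i)\cos(2\pi jk/n)$. For $k\ne0$, define $\gamma_k>0$ by $\sinh(\gamma_k/2)=\sin(\pi k/n)$. Solving the resulting recurrence in $i$ gives
$$\psi_k(i)=\frac{\sinh\big(\gamma_k(\frac{n+1}2-i)\big)}{2\sinh(\gamma_kn/2)\cosh(\gamma_k/2)},\qquad1\le i\le n/2 .$$
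Only odd $k$ contribute to (18). Summing over $i$, we obtain
$$R_e\ge\frac1n\sum_{k\text{ odd}}\frac{\tanh(\gamma_kn/4)}{\sinh\gamma_k}.$$
All terms are positive. For $k\le n/2$ we have $\gamma_k=\Theta(k/n)$, so the $k$th term contributes $\Theta(1/k)$. Hence $R_e$ is at least a constant times $\log n$ on every line of the torus. ∎
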